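\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Undecidability of convergence of\\ $Q$-learning with linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that no algorithm can tell whether $Q$-learning with linear function approximation converges on a given finite problem. From any Turing machine we construct a Markov decision problem with a fixed number of features, which represent the optimal value exactly. If the machine halts, $Q$-learning converges to the optimal value. Otherwise, its parameters diverge to infinity. Both statements hold with probability 1, from every initialization other than the solution, and for every nonincreasing Robbins--Monro sequence of learning rates in $(0,1]$. The construction works for every rational discount in $(0,1)$ and every fixed lookahead depth, and the two outcomes can be exchanged. It follows that every verifiable sufficient condition for convergence, including stability of the associated differential equation, misses some convergent problem. We also prove that convergence is undecidable for $\epsilon$-greedy $Q$-learning and SARSA along a single trajectory, already with two actions.
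\end{abstract}

\section{Introduction}
$Q$-learning estimates the value of acting optimally from sampled transitions. With a table of values, it converges under conditions that are easy to check \cite{watkins}. With linear function approximation, it converges on some problems and diverges on others \cite{baird,tvr}.

Much work has gone into telling the two kinds of problem apart. There are sufficient conditions on the features \cite{ss}, on the data \cite{mmr} and on a joint spectral radius \cite{leelim}. Carvalho, Santos and Melo \cite{csm} obtain convergence by replacing the Bellman operator with its $n$-th power for large $n$, and they do not determine the least $n$ that works. Behind all these results is the same question: on exactly which problems does the algorithm converge?

We prove that this question has no effective answer. This remains true when the algorithm is promised either to converge or to diverge with probability 1, independently of its initialization and learning rates. Our contributions are the following:
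\begin{itemize}
\item Realization of every continuous, homogeneous, rational piecewise linear vector field as the expected update of $Q$-learning, up to a positive factor.
\item Construction of a field whose stochastic approximation simulates a Turing machine from any nonzero initial point, using its own noise to recover from early errors.
\item Undecidability of convergence for $Q$-learning and multi $Q$-learning with i.i.d.\ data, and for $\epsilon$-greedy $Q$-learning and SARSA.
\item Incompleteness of every verifiable convergence condition, and uncomputability of the least sufficient lookahead depth.
\end{itemize}

\section{Background}
We consider Markov decision problems (MDPs) with finite state space $\mathcal X$, finite action space $\mathcal A$, rewards $r$ and discount $\gamma\in(0,1)$. The optimal value $q^*$ is the fixed point of the Bellman operator
\[
(\mathbf Hq)(x,a)=r(x,a)+\gamma\,\E\big[\max_{a'}q(x',a')\big],
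\]
where $x'$ is the state that follows $(x,a)$.

\subsection{$Q$-learning with linear function approximation}
Given features $\phi:\mathcal X\times\mathcal A\to\R^k$, let $q_\omega=\phi^T\omega$. All algorithms in this paper perform the update
\begin{equation}\label{eq:update}
\omega_{t+1}=\omega_t+\alpha_t\,\phi(x_t,a_t)\big(Y_t-q_{\omega_t}(x_t,a_t)\big).
\end{equation}
The target of $Q$-learning is $Y_t=r_t+\gamma\max_a q_{\omega_t}(x_{t+1},a)$. The target of SARSA is $Y_t=r_t+\gamma q_{\omega_t}(x_{t+1},a_{t+1})$. We use multi $Q$-learning of depth $n$ \cite{csm} only on deterministic MDPs, where its target is $Y_t=(\mathbf H^nq_{\omega_t})(x_t,a_t)$. Depth $1$ is $Q$-learning.

\begin{assumption}\label{ass}
The learning rates are deterministic and nonincreasing, lie in $(0,1]$, and satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\subsection{Instances}
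An \emph{instance} is an MDP together with features that span $\R^k$. All its data are rational, so it has a finite description.

\paragraph{I.i.d.\ instances}
These also specify a rational distribution $\mu$ with full support on $\mathcal X\times\mathcal A$, and the pairs $(x_t,a_t)$ are drawn independently from $\mu$. This is the setting of \cite{csm}.

\paragraph{Online instances}
These specify an initial state, and the data come from one $\epsilon$-greedy trajectory. Each action is uniformly random with probability $\epsilon$, and is otherwise greedy for the current parameters. Ties may be broken by any rule.

\medskip
Turing machines have a binary one-sided tape and start on the blank tape. The set of machines that do not halt is not recursively enumerable. Unmarked norms are Euclidean.

\section{Piecewise linear fields}\label{sec:fields}
We call a function \emph{piecewise linear} if it is given by an expression built from rational affine functions using rational linear combinations and maxima. Such a function is continuous. We call it \emph{homogeneous} if the affine functions have no constant terms. The following definition collects what we need to know about a learning algorithm.

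\begin{definition}
Let $G:\R^k\to\R^k$ be homogeneous and piecewise linear. Let $\beta_m>0$ be deterministic and nonincreasing, with $\sum\beta_m=\infty$ and $\sum\beta_m^2<\infty$. Put
\[
\tau_m=\sum_{i<m}\beta_i,\qquad \rho_m=\beta_m^2+\beta_m-\beta_{m+1}.
\]
Let $\theta_m$ be an adapted sequence with increments $\Delta_m=\theta_{m+1}-\theta_m$, and write $\E_m$ for expectation given the past. We say that $\theta_m$ \emph{follows $G$ with steps $\beta_m$} if there are constants $c,C>0$ such that, for all $m$,
\begin{align}
&\theta_m\ne0\quad\text{and}\quad\norm{\Delta_m}\le C\beta_m\norm{\theta_m},\tag{F1}\\
&\norm{\E_m\Delta_m-\beta_mG(\theta_m)}\le C\rho_m\norm{\theta_m},\tag{F2}\\
&\E_m(e^T\Delta_m)^2\ge c\beta_{m+1}^2\norm{\theta_m}^2\quad\text{for every unit vector }e.\tag{F3}
\end{align}
\end{definition}

Our first result is that the form of the update \eqref{eq:update} puts no restriction on $G$.

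\begin{proposition}\label{prop:iid}
Given a homogeneous piecewise linear $G:\R^k\to\R^k$, a rational $\gamma\in(0,1)$ and $n\ge1$, one can compute $c_1>0$ and an i.i.d.\ instance with $k$ features, $k+1$ actions, deterministic transitions and zero rewards, with the following property. Under Assumption~\ref{ass}, multi $Q$-learning of depth $n$ from any $\omega_0\ne0$ follows $G$ with steps $c_1\alpha_t$.
\end{proposition}

Online, we obtain $G$ up to a multiple of the identity, which does not affect the direction of the parameters. One more feature records the sign of a coordinate.

\begin{proposition}\label{prop:online}
Let $G$ be as above, let $\gamma,\epsilon\in(0,1)$ be rational and let $A\ge2$. One can compute an integer $L$, positive rationals $K,c_1,c_2$, and a communicating online instance with $k+1$ features, $A$ actions and rewards in $\{0,1\}$, with the following property. Run $\epsilon$-greedy $Q$-learning or SARSA under Assumption~\ref{ass}, write $\omega_{Lm}=(\theta_m,w_m)\in\R^k\times\R$, and suppose that $\theta_0\neq0$. Then:
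\begin{enumerate}
\item[(a)] The sequence $\theta_m$ follows $G-K\,\Id$ with steps $\beta_m=c_1\alpha_{Lm}$.
\item[(b)] We have $w_{m+1}=w_m+c_2\beta_m(\pi_m-w_m)+\xi_m$, where $\sum\xi_m$ converges with probability 1. Here $\pi_m$ equals $\pi_+=1-\epsilon+\epsilon/A$ when the last coordinate of $\theta_m$ is positive, and $\pi_-=\epsilon/A$ when it is negative.
\end{enumerate}
\end{proposition}

\section{Undecidability of convergence}\label{sec:main}
We now state the main results.

\begin{theorem}\label{thm:iid}
Given a rational $\gamma\in(0,1)$, a depth $n\ge1$ and a Turing machine $\M$, one can compute an i.i.d.\ instance with $335$ features, $336$ actions, deterministic transitions and zero rewards, with the following property. For every $\omega_0\neq0$ and all learning rates satisfying Assumption~\ref{ass}, the iterates of multi $Q$-learning of depth $n$ satisfy, with probability 1,
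\[
\omega_t\to0\quad\text{if $\M$ halts},\qquad\qquad\norm{\omega_t}\to\infty\quad\text{if $\M$ does not halt}.
\]
One can also compute an instance for which the two outcomes are exchanged.
\end{theorem}

As in the classic counter-examples \cite{baird,tvr}, we have $q^*=0$. The excluded initialization is therefore the solution itself, and convergence means convergence to the exact optimal value.

\begin{theorem}\label{thm:online}
Given rationals $\gamma,\epsilon\in(0,1)$, an integer $A\ge2$ and a Turing machine $\M$, one can compute a communicating online instance with $336$ features, $A$ actions and rewards in $\{0,1\}$, with the following property. Let $\omega_0$ be any point off the last coordinate axis, and let Assumption~\ref{ass} hold. Then $\epsilon$-greedy $Q$-learning and SARSA converge with probability 1 if $\M$ does not halt, and with probability 0 if $\M$ halts.
\end{theorem}

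Both theorems rest on the next result.

\begin{proposition}\label{prop:machine}
Given $\M$, one can compute a rational $\eta_0>0$ and, for each rational $|\eta|\le\eta_0$, a homogeneous piecewise linear field $F_\eta$ on $\R^{335}$, with the following property. If $\theta_m$ follows $F_\eta+\lambda\,\Id$ for some rational $\lambda$, then with probability 1:
\begin{enumerate}
\item[(a)] If $\M$ does not halt, then $\tau_m^{-1}\log\norm{\theta_m}\to\lambda$, and the last coordinate of $\theta_m$ is eventually negative.
\item[(b)] If $\M$ halts, then $\tau_m^{-1}\log\norm{\theta_m}\to\lambda-\eta$. Moreover, for each of the two signs there are arbitrarily large $\tau$ such that the last coordinate of $\theta_m$ has that sign whenever $\tau_m\in[\tau,\tau+1]$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Apply Proposition~\ref{prop:iid} to $F_\eta+(\eta/2)\Id$. By Proposition~\ref{prop:machine}, $\tau_t^{-1}\log\norm{\omega_t}$ tends to $-\eta/2$ if $\M$ halts and to $\eta/2$ otherwise. Take $\eta=\eta_0$ for the first claim and $\eta=-\eta_0$ for the second.
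\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Apply Proposition~\ref{prop:online} to $F_0$. Proposition~\ref{prop:machine} with $\lambda=-K$ gives $\theta_m\to0$.

If $\M$ does not halt, then eventually $\pi_m=\pi_-$. The sequence $\tilde w_m=w_m+\sum_{i\ge m}\xi_i$ satisfies $\tilde w_{m+1}=\tilde w_m+c_2\beta_m(\pi_--\tilde w_m+o(1))$, so $w_m\to\pi_-$. Since $\norm{\omega_{t+1}-\omega_t}\le C\alpha_t(1+\norm{\omega_t})$, the whole sequence $\omega_t$ converges.

If $\M$ halts and $w_m$ has a limit, sum the recursion for $w_m$ over the intervals of Proposition~\ref{prop:machine}(b). The limit must then equal both $\pi_+$ and $\pi_-$, which is impossible.
\end{proof}

We close the section with the idea behind Proposition~\ref{prop:machine}. Complete proofs of the three propositions are in the appendix.

It is known how to simulate a machine by a differential equation from a prepared initial point. Here the point is arbitrary, and early noise can put the simulation in any state, including a false halting state. The field deals with this through three components.

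A \emph{computer} stores the tape in the digits of bounded real numbers. It rewrites the tape continually, which removes accumulated errors. It also uses space so slowly that after $\ell$ steps it needs precision only about $\ell^{-1/4}$. Under Assumption~\ref{ass}, the noise per unit of time is $O(\tau^{-1/3})$ at time $\tau$. Hence a simulation that starts late enough never makes an error.

A \emph{timer} restarts the computer whenever the timer moves from one saddle point to another. Noise forces it to leave each saddle, so there are infinitely many restarts. Since the noise vanishes, the intervals between restarts tend to infinity.

Finally, a \emph{scale} changes its growth rate when the computer reports that $\M$ has halted.

\section{Consequences}
Fix $\gamma$ and $n$. Call an i.i.d.\ instance with deterministic transitions and zero rewards \emph{convergent} if $\omega_t\to0$ with probability 1 for all $\omega_0$ and all learning rates satisfying Assumption~\ref{ass}. Call it \emph{divergent} if, in the same sense, $\norm{\omega_t}\to\infty$ whenever $\omega_0\ne0$. A condition on instances is \emph{verifiable} if the instances that satisfy it form a recursively enumerable set. This covers every condition that can be established by a finite, mechanically checkable certificate.

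\begin{corollary}\label{cor:re}
Every verifiable condition that excludes all divergent instances also excludes a convergent one. The same holds with the two words exchanged.
\end{corollary}
\begin{proof}
Otherwise, one of the two constructions of Theorem~\ref{thm:iid} would let us enumerate the machines that do not halt.
\end{proof}

For example, let $\M$ search for a contradiction in ZFC. Theorem~\ref{thm:iid} gives a finite MDP on which $Q$-learning converges to $q^*$ if ZFC is consistent and diverges if it is not.

The usual route to convergence is to prove that the ordinary differential equation (o.d.e.) $\dot\omega=g(\omega)$ of the expected update is globally asymptotically stable. That route is incomplete as well.

\begin{corollary}\label{cor:ode}
There is a convergent instance whose o.d.e.\ is not globally asymptotically stable.
\end{corollary}
\begin{proof}
With zero rewards, $g$ is homogeneous and Lipschitz, and the noise is a martingale difference of size $O(\norm{\omega_t})$. For such recursions, global asymptotic stability of the origin implies convergence with probability 1 \cite[Theorems 2.1 and 2.2]{bm}. By homogeneity and compactness, stability holds exactly when, for some integer $T$, the time-$T$ flow maps the unit sphere into the open unit ball. This can be certified by Euler's method on a finite grid with explicit error bounds. So stability is verifiable, and Corollary~\ref{cor:re} applies.
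\end{proof}

\begin{corollary}
No algorithm computes the least depth at which a given instance is convergent under multi $Q$-learning.
\end{corollary}
\begin{proof}
For the first construction of Theorem~\ref{thm:iid} with $n=1$, this depth is $1$ exactly when $\M$ halts.
\end{proof}

\section{Related work}
\subsection{Convergence results}
\paragraph{Convergence conditions}
Sufficient conditions for convergence appear in \cite{ss,mmr,csm,leelim}. Corollary~\ref{cor:re} shows that no refinement of them can be both verifiable and necessary. Theorem~\ref{thm:iid} is consistent with \cite{csm}, where the depth is chosen after the instance. Gradient methods \cite{maei} and regularized methods with target networks \cite{zyw} change the update and are outside our results.

\paragraph{Adaptive exploration}
Gordon \cite{gordon} showed that SARSA can oscillate forever. Meyn \cite{meyn} proved that $Q$-learning stays bounded under a tamed Gibbs policy, and Liu, Xie and Zhang \cite{lxz} gave rates of convergence to a bounded set. Mehta and Meyn \cite{mm} take up the search for convergence criteria and show that the projected Bellman equation can have several solutions even when $q^*$ is representable. For $\epsilon$-greedy exploration, Theorem~\ref{thm:online} rules out a complete effective criterion.

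\subsection{Computation by dynamical systems}
\paragraph{Undecidable stability}
The closest results concern deterministic systems. Stability is undecidable for saturated linear maps \cite{bbkt} and for homogeneous polynomial vector fields \cite{korda,sll}. Replicator dynamics in games can simulate Turing machines \cite{afp}. Undecidability of stability for the o.d.e.\ would not give our theorems, because an unstable o.d.e.\ does not force the algorithm to diverge (Corollary~\ref{cor:ode}). Perturbations of fixed size tend to destroy universal computation \cite{ab,bgr}, and our construction depends on the decay of the noise.

\paragraph{Techniques}
We borrow the encoding of stacks by real numbers from \cite{moore,siegelmann} and the use of two alternately updated registers from Branicky \cite{branicky}. The timer is a noisy heteroclinic cycle, a mechanism studied by Stone and Holmes \cite{sh}. Lemma~\ref{lem:escape} adapts the nonconvergence argument of Pemantle \cite{pemantle}; see also \cite{bd}. The passage to limit solutions follows Bena\"im \cite{benaim}. Lemma~\ref{lem:max} is a version of a theorem of Wang and Sun \cite{ws}, and the cancellation in Proposition~\ref{prop:iid} uses the $\omega\to2\omega$ example of \cite{tvr}.

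\section{Conclusion}
The optimal value of a finite MDP is computable, but whether linear $Q$-learning reaches it is not. This holds with exact representability, full coverage, independent samples and a fixed number of features. A general convergence theory must therefore restrict the problems, modify the algorithm, or settle for sufficient conditions.

\subsection{Limitations}
The results concern the worst case. The MDPs we construct are very large, and we have not tried to minimize the number of features. Theorem~\ref{thm:iid} uses many actions, while Theorem~\ref{thm:online} uses as few as two but does not claim that $q^*$ is representable. Constant and nonmonotone learning rates are not covered.

\subsection{Future work}
With one action the expected update is affine, and its stability is decided by linear algebra. Does Theorem~\ref{thm:iid} hold with two actions? It would also be useful to find the least number of features for which the problem is undecidable, and natural classes of features for which it is decidable.

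\appendix
\section{Appendix}
Section~\ref{app:sa} contains two lemmas on stochastic approximation. Section~\ref{app:fields} proves Propositions~\ref{prop:iid} and~\ref{prop:online}, and Section~\ref{app:machine} proves Proposition~\ref{prop:machine}. The constants $c,C>0$ may change from line to line.

\subsection{Background}\label{app:sa}
Let $\theta_m$ follow $G$. Call a smooth function $\Psi$ on $\R^k\setminus\{0\}$ \emph{tame} if $\norm{\nabla\Psi(\theta)}\le C/\norm\theta$ and $\norm{\nabla^2\Psi(\theta)}\le C/\norm\theta^2$. Smooth functions of $\theta/\norm\theta$ are tame, and so is $\log\norm\theta$. The \emph{drift} of $\Psi$ is $\dot\Psi=\nabla\Psi^TG$. Write
\[
\Psi_m=\Psi(\theta_m),\qquad \xi_m=\Psi_{m+1}-\Psi_m-\beta_m\dot\Psi(\theta_m).
\]

\begin{lemma}\label{lem:noise}
Let $\Psi$ be tame.
\begin{enumerate}
\item[(a)] Beyond a deterministic index, $\xi_m$ is the sum of a martingale difference bounded by $C\beta_m$ and a term bounded by $C\rho_m$. Also $|\Psi_{m+1}-\Psi_m|\le C\beta_m$ and
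\[
\E_m(\Psi_{m+1}-\Psi_m)^2\ge c\beta_{m+1}^2\norm{\theta_m}^2\norm{\nabla\Psi(\theta_m)}^2-C\beta_m^3.
\]
\item[(b)] With probability 1, $\sum\xi_m$ converges, and $\sum_{i=m}^l\xi_i=O(\tau_m^{-1/3})$ uniformly over $l\ge m$ with $\tau_l\le\tau_m+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For large $m$, (F1) gives $\norm{\Delta_m}\le\norm{\theta_m}/2$. Taylor's formula then gives $\Psi_{m+1}-\Psi_m=\nabla\Psi(\theta_m)^T\Delta_m+O(\beta_m^2)$, and (a) follows from (F1)--(F3).

The series converges because $\sum\beta_m^2$ and $\sum\rho_m$ are finite. Monotonicity gives $\beta_m\tau_m\le\sum_i\beta_i^2$, so $\beta_m\le C/\tau_m$. Hence both $\beta_i^2$ and $\rho_i$ sum to at most $C/j$ over the indices with $\tau_i\in[j,j+2]$. By the maximal Azuma--Hoeffding inequality, the martingale part moves by more than $j^{-1/3}$ over these indices with probability at most $2\exp(-cj^{1/3})$. The Borel--Cantelli lemma gives (b).
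\end{proof}

\begin{lemma}\label{lem:escape}
Let $\Psi$ be tame and let $\mathcal K$ be a Borel set. Suppose that on $\mathcal K$ the function $\Psi$ is bounded, $\norm\theta\norm{\nabla\Psi(\theta)}\ge c$, and $\dot\Psi=\Lambda\Psi$ for some function $\Lambda\ge c>0$. Then, with probability 1, $\theta_m\notin\mathcal K$ infinitely often.
\end{lemma}
\begin{proof}
Fix $m_0$ and let $\Omega$ be the event that $\theta_m\in\mathcal K$ for all $m\ge m_0$. On $\Omega$, Lemma~\ref{lem:noise}(a) shows that $\Psi_{m+1}^2-\Psi_m^2$ equals $2\beta_m\Lambda(\theta_m)\Psi_m^2$ plus a term of an almost surely convergent series. Since $\Psi_m^2$ is bounded, it converges and $\sum\beta_m\Psi_m^2<\infty$. Thus $\Psi_m\to0$ almost surely on $\Omega$.

Let $S_j^2=\sum_{m\ge j}\beta_m^2$. We have $\liminf\beta_j/S_j=0$, since otherwise $S_j$, and hence $\beta_j$, would decay geometrically. Take large $j\geq m_0$ along a subsequence on which $\beta_j=o(S_j)$. Then $\sum_{m\ge j}\rho_m=S_j^2+\beta_j=o(S_j)$. Condition on the past at time $j$, and write $\mathbb P_j$ for the conditional probability.

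For a constant $a>0$, let $\nu$ be the first $m\ge j$ with $|\Psi_m|\ge aS_j$ or $\theta_m\notin\mathcal K$. For $j\le m<\nu$,
\[
\E_m[\Psi_{m+1}^2-\Psi_m^2]\ge c\beta_{m+1}^2-C\beta_m^3-CaS_j\rho_m.
\]
If $\nu>j$, the stopped process is bounded by $aS_j+C\beta_j$, so summation gives
\[
(aS_j+C\beta_j)^2\ge c\,\mathbb P_j(\nu=\infty)\,S_j^2-o(S_j^2).
\]
Choose $a$ small enough that $\mathbb P_j(\nu=\infty)\le1/2$ for all large $j$ in the subsequence.

Suppose that $\nu<\infty$ and, say, $\Psi_\nu\ge aS_j$. The martingale part after time $\nu$ has total variance at most $CS_j^2$. By the one-sided Kolmogorov inequality, it stays above $-aS_j/2$ with conditional probability at least $a'=a^2/(a^2+4C)$. On this event, while $\theta_m$ remains in $\mathcal K$, induction shows that the drift is nonnegative and $\Psi_m\ge aS_j/2-o(S_j)\geq aS_j/4$. This is incompatible with $\Omega$. The case $\Psi_\nu\le-aS_j$ is symmetric, and $\theta_\nu\notin\mathcal K$ also excludes $\Omega$.

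Hence $\mathbb P_j(\Omega)\le1-a'/2$ for infinitely many $j$. L\'evy's zero--one law gives $\mathbb P(\Omega)=0$.
\end{proof}

\subsection{Piecewise linear fields}\label{app:fields}
\begin{lemma}\label{lem:max}
A homogeneous piecewise linear field on $\R^k$ can be effectively written as a finite sum of terms $u\max_{1\le a\le k+1}v_a^T\omega$, with rational vectors $u$ and $v_a$.
\end{lemma}
\begin{proof}
Differences of two maxima of linear forms are closed under linear combinations. They are closed under maxima because
\[
\max(f_1-g_1,f_2-g_2)=\max(f_1+g_2,f_2+g_1)-(g_1+g_2).
\]
It remains to shorten a maximum of $k+2$ or more forms. For an index set $I$, write $m_I=\max_{a\in I}v_a^T\omega$. Radon's theorem splits the indices into nonempty sets $I,J$ whose vectors have intersecting convex hulls. Then $m_J\ge\min_{a\in I}v_a^T\omega$, so inclusion--exclusion gives
\[
m_J=\min_{a\in I}m_{J\cup\{a\}}=\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|+1}m_{J\cup I'}.
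\]
This expresses $m_{I\cup J}$ through shorter maxima. Maxima with fewer than $k+1$ forms are padded by repetition.
\end{proof}

Let $\mathcal V$ consist of the basis vectors $e_i$ and the sums $e_i+e_j$ with $i<j$. A quadratic form that vanishes on $\mathcal V$ is zero, and $f\mapsto(e^Tf)(f^T\theta)$ is not zero when $e,\theta\ne0$. By compactness,
\begin{equation}\label{eq:elliptic}
\sum_{f\in\mathcal V}(e^Tff^T\theta)^2\ge c\norm e^2\norm\theta^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Start with an absorbing state that has zero features. A \emph{path} of type $(u,(v_a))$ consists of $n+1$ states, which every action traverses in order before reaching the absorbing state. The first state has feature $u$ for all actions. The last has feature $\gamma^{-n}v_a$ for action $a$. The states in between have zero features. The update direction is
\[
u\max_av_a^T\omega-uu^T\omega\quad\text{at the first state},\qquad-\gamma^{-2n}v_av_a^T\omega\quad\text{at the last state},
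\]
and zero elsewhere. We give each state a positive weight, divided equally among its actions. The weight is $1$ unless stated otherwise.

Take one path for each term in Lemma~\ref{lem:max}, and one of type $(f,0)$ for each $f\in\mathcal V$. The weighted sum of the update directions is $G(\omega)$ minus finitely many terms $w\,ff^T\omega$, with $f$ a rational vector and $w>0$ rational. For each such term, add a path with $u=f$ and all $v_a=2f$. Give its first state weight $w(1+4\gamma^{-2n})$ and its last state weight $w$. This path contributes exactly $w\,ff^T\omega$, so the weighted sum becomes $G(\omega)$.

Normalize the weights to obtain $\mu$. Multiply all features by a small positive rational, so that every update direction has norm at most $\norm\omega/2$. The expected direction is now $c_1G(\omega)$ for some $c_1>0$. This gives (F1) and (F2). The paths of type $(f,0)$ make the features span $\R^k$, and they give (F3) by \eqref{eq:elliptic}.
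\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
We first work with $k$ features. A \emph{gadget} is an acyclic piece of an MDP with zero rewards, whose entry and exit states have zero features. Freeze the parameter at $\theta$, and let $D_x(\theta)$ be the expected sum of the $Q$-learning update directions from state $x$ to the exit, under the $\epsilon$-greedy policy. We require every $D_x$ to be independent of tie-breaking, homogeneous and piecewise linear, and hence Lipschitz. The \emph{field} of the gadget is $D_x$ at its entry. In all constructions below we pad the ends of branches with zero-feature states, so that all routes through a gadget have the same length.

\emph{Step 1: linear maps.} Concatenating gadgets adds their fields. Skipping a gadget at random multiplies its field by any chosen rational in $[0,1]$. A \emph{decay} gadget has a single inner state, with feature $f$ for all actions, and has field $-ff^T\theta$. Let $\mathcal D$ be the set of fields $F$ such that both $F-K\,\Id$ and $-F-K\,\Id$ are fields of gadgets for some rational $K$. By adding decay gadgets we may increase $K$ freely. The set $\mathcal D$ is a rational vector space.

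If $S$ is a rational symmetric matrix and $K$ is large, then $K\,\Id-S$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. So $S\in\mathcal D$. Two consecutive states with action-independent features $u$ and $v/\gamma$ give the field $(uv^T-uu^T-\gamma^{-2}vv^T)\theta$. Hence $\mathcal D$ contains all rational linear maps.

\emph{Step 2: gluing.} Let $v\ne0$ be rational, and let $F_+,F_-\in\mathcal D$ agree where $v^T\theta=0$. Since $\pi_+\ne\pi_-$, there are $G_1,G_2\in\mathcal D$ with
\[
\pi_\pm G_1+(1-\pi_\pm)G_2=F_\pm.
\]
These also agree where $v^T\theta=0$. After an entry state, place a \emph{test} state. Its first action has feature $v$ and leads to a gadget with field $G_1+vv^T-K\,\Id$. Its other actions have feature zero and lead to a gadget with field $G_2-K\,\Id$.

The first action has probability $\pi_\pm$ when $\pm v^T\theta>0$. So the resulting field is $F_\pm-K\,\Id$ where $\pm v^T\theta\ge0$, whatever the tie-breaking. The same applies to $-F_\pm$, so the glued field is in $\mathcal D$.

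A maximum of distinct linear forms is obtained by gluing two shorter maxima along $v=v_1-v_2$. By induction and Lemma~\ref{lem:max}, $\mathcal D$ contains every homogeneous piecewise linear field.

\emph{Step 3: the instance.} From an initial state with zero features, the MDP chooses uniformly among the following branches, and then returns to the initial state.
\begin{itemize}
\item A decay gadget for each $f\in\mathcal V$.
\item A \emph{readout}, which begins with a test state with $v=e_k$. After the first action, it visits a state with feature $e_{k+1}$ and reward $1$. After any other action, it passes through the decay gadget for $e_k$ and visits a state with feature $e_{k+1}$ and reward $0$. Both of these states are preceded and followed by zero-feature states. On the first $k$ coordinates, this branch has field $-e_ke_k^T\theta$.
\item A gadget chosen so that the fields of all branches sum to $G-K\,\Id$, with $K>0$.
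\end{itemize}
Pad the branches so that each episode has length $L$. Multiply the first $k$ features by a small positive rational, so that each step changes $\theta$ by at most half its norm. This preserves the greedy choices and multiplies all fields by a common positive factor. It also gives (F1).

Let $U_t$ be the update direction in the first $k$ coordinates, and let $\theta(t)$ be their value at time $t$. Given the past and $x_t$, the expectation of $U_t+D_{x_{t+1}}(\theta(t))$ is $D_{x_t}(\theta(t))$, where $D$ now sums to the end of the episode. Sum this identity over episode $m$ and use that each $D_x$ is Lipschitz. We obtain
\[
\E_m\sum_tU_t=c_1(G-K\,\Id)(\theta_m)+O(\alpha_{Lm}\norm{\theta_m}).
\]
The learning rates in the episode lie between $\alpha_{L(m+1)}$ and $\alpha_{Lm}$, which gives (F2). The decay branches and \eqref{eq:elliptic} give (F3).

The coordinate $w$ changes only in the readout, where it moves a fraction $\alpha_t$ of the way to a reward in $\{0,1\}$. So $w$ is bounded. The test in the readout sees exactly $\theta_m$, so the reward has mean $\pi_m$. This gives (b), with $\xi_m$ the sum of an $O(\beta_m)$ martingale difference and an $O(\rho_m)$ term.

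Finally, every pair with nonzero features leads to a state whose features do not depend on the action, so the two targets give the same updates. The choice of action matters only at test states, and the step before a test makes no update. Hence SARSA generates the same process as $Q$-learning.
\end{proof}

\subsection{Undecidability of convergence}\label{app:machine}
We write $x_+=\max(x,0)$ and $\clip(x,a)=\max(-a,\min(x,a))$ for $a\ge0$. On vectors, $\clip$ acts coordinatewise.

\subsubsection{The program}
A \emph{program} has two stacks over the alphabet $\Sigma=\{0,1\}^{163}$ and moves numbered $1,\dots,E$, with $E\geq2$. A move pushes a specified symbol on a specified stack, pops a specified symbol from a specified stack, or is idle. A table $\operatorname{next}(j,\sigma_1,\sigma_2)$ gives the next move from the last move and the two top symbols. It selects a pop only when the symbol to be popped is on top.

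At step $0$, the last move is the idle move $1$, and each stack holds the zero symbol, which we regard as pushed at step $0$. Move $E$ is idle, is its own successor, and means halting.

\begin{lemma}\label{lem:program}
From $\M$ one can compute a program that halts exactly when $\M$ does, never pops a zero symbol, and has the following property. After each step $\ell\ge1$ up to halting, the top symbol of each stack was pushed at most $D(\ell)=C+\frac1{40}\log_2\ell$ steps earlier.
\end{lemma}
\begin{proof}
A \emph{cell} is a symbol consisting of a leading $1$, a tape bit, a head marker and a digit in base $2^{160}$. The program first pushes a blank cell carrying the head on stack~1. A \emph{sweep} pushes a zero symbol on the stack without cells, and then transfers the cells to that stack one at a time, until it sees a zero symbol. A \emph{round} is a sweep from stack 1 to stack 2 followed by a sweep back.

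The digits form a counter, and each round adds one to it. When the counter overflows to zero, an extra round appends a blank cell and simulates one step of $\M$. A right move of the head is made during the first sweep, and a left move during the second. The state of $\M$, the carry and the cell in transit are finite data, which we store in the number of the move.

Reaching $N\ge2$ cells takes at least $2^{160(N-1)}$ steps. A sweep takes $2N+O(1)$ steps, and each top symbol was pushed during the current or the previous sweep. Its age is therefore at most $4N+O(1)\le D(\ell)$.
\end{proof}

\subsubsection{The field}
\paragraph{Computer}
Its state is $\zeta=(u_1,u_2,\bar r,r,X_1,X_2,p)\in\R^{331}$. It consists of a clock $u$, two registers $\bar r,r$, two stacks $X_i\in\R^{163}$ and a flag $p$. Its starting point is $\zeta^\circ=(0,-\frac{21}2,1,1,0,0,-2)$. Put $B=E+12$ and
\[
\Gamma(r,X_1,X_2)=\sum_{j,\sigma_1,\sigma_2}\operatorname{next}(j,\sigma_1,\sigma_2)\min\Big\{1,\big(2-4\norm{(r,X_1,X_2)-(j,\sigma_1,\sigma_2)}_\infty\big)_+\Big\}.
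\]
Thus $\Gamma=\operatorname{next}(j,\sigma_1,\sigma_2)$ within sup-distance $1/4$ of $(j,\sigma_1,\sigma_2)$. Define a field $V$ by
\begin{align*}
\dot u_1&=-u_2,\qquad\dot u_2=u_1,\\
\dot{\bar r}&=40B\clip\big(\Gamma-\bar r,\;B(u_1-8)_+\big),\\
\dot r&=40B\clip\big(\bar r-r,\;B(u_2-8)_+\big),\\
\dot X_i&=4\sum_j\pm\clip\Big(\sigma(j)-X_i,\;\min\big\{2(-u_1-8)_+,\,24(\tfrac12-|r-j|)_+\big\}\Big),\\
\dot p&=2\clip(p,1)-p+4(r-E+\tfrac34)_+.
\end{align*}
The sum is over the moves $j$ that act on stack $i$. The symbol of move $j$ is $\sigma(j)$, and the sign is $+$ for a push and $-$ for a pop. Choose a rational $\kappa\in(0,1]$ such that $\kappa\norm V_\infty\le10^{-4}$ on $[-B,B]^{331}$, and put
\[
\eta_0=\min\{10^{-4}/(B+1),\;\kappa/10\}.
\]

\paragraph{Timer and restart}
Let $z=(b,s_+,s_-,\zeta)\in\R^{334}$ and $P(s)=4\min\{1,(|s|-1)_+\}$. Define $f(z)$ by
\begin{align*}
f_b&=2\clip(b,3)-b+P(s_-)-P(s_+),\\
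f_{s_\pm}&=2\clip(s_\pm,2)-s_\pm-3\clip\big(s_\pm,(|s_\mp|\mp b)_+\big),\\
f_\zeta&=\kappa V(\clip(\zeta,B))-\big(\zeta-\clip(\zeta,B)\big)-1000B\clip\big(\zeta-\zeta^\circ,(5-|b|)_+\big).
\end{align*}
The last term restarts the computer. It acts only in the \emph{strip} $|b|\le5$.

\paragraph{Scale}
Let $\chi(z)=\min\{1,(2p-1)_+\}$, and write $\theta=(h,y)\in\R\times\R^{334}$. Define $\hat f(h,y)$ and $\hat\chi(h,y)$ from the expressions for $f$ and $\chi$, by replacing $z$ with $y$ and multiplying every constant term by $|h|$. They are homogeneous and piecewise linear. For $h\ne0$ they equal $|h|f(z)$ and $|h|\chi(z)$, where $z=y/|h|$. Set
\[
F_\eta(h,y)=\big(-\eta\clip(h,\hat\chi(h,y)),\;\hat f(h,y)\big).
\]
Under $F_\eta+\lambda\,\Id$, and for $h\ne0$, the drift of $\log|h|$ is $\lambda-\eta\chi(z)$ and the drift of $z$ is
\begin{equation}\label{eq:chart}
\dot z=f(z)+\eta\chi(z)z.
\end{equation}
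Note that $|\eta\chi|\le1/100$, and that the last coordinate of $\theta$ has the sign of $p$.

From now on, $\theta_m$ follows $F_\eta+\lambda\,\Id$. All statements about it hold with probability 1. \emph{Late} means beyond a threshold that may depend on the sample path.

\subsubsection{The scale}
\begin{lemma}\label{lem:chart}
There is a deterministic $a_0>0$ such that $\liminf|h_m|/\norm{\theta_m}\ge a_0$.
\end{lemma}
\begin{proof}
Each coordinate of $f(z)$ is $-z_i$ plus a bounded term, plus, for $s_\pm$, a term of sign opposite to $z_i$. So $z^T\dot z\le-0.99\norm z^2+C\norm z$. Let $\Psi=h/\norm\theta$. For $h\neq0$ we have $|\Psi|=(1+\norm z^2)^{-1/2}$, and hence
\[
\dot\Psi=-\Psi\,\frac{z^T\dot z}{1+\norm z^2}.
\]
For $h=0$ the drift is zero. Thus there is $a_0\in(0,1)$ such that $\dot\Psi=\Lambda\Psi$ with $\Lambda\ge1/2$ on $\{|\Psi|\le a_0\}$. Also $\norm\theta\norm{\nabla\Psi}=\sqrt{1-\Psi^2}$. Lemma~\ref{lem:escape} gives $|\Psi_m|>a_0$ infinitely often.

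The function $\Psi^2$ has nonnegative drift when it is at most $a_0^2$. By Lemma~\ref{lem:noise}, its increments vanish and its error series converges. So it falls only $o(1)$ below $a_0^2$ during late excursions.
\end{proof}

Put $z(\tau)=y_m/|h_m|$ for late $\tau\in[\tau_m,\tau_{m+1})$. This function is bounded. On the set $|h|\ge a_0\norm\theta/3$, the coordinates of $z$ and the functions $u_1^2+u_2^2$ and $\log|h|$ agree with tame functions, by a smooth cutoff. Lemma~\ref{lem:noise} therefore applies to them. In particular, for $0\le t\le1$,
\begin{equation}\label{eq:integral}
z(\tau+t)-z(\tau)=\int_\tau^{\tau+t}\big(f(z)+\eta\chi(z)z\big)\,d\tau'+O(\tau^{-1/3}).
\end{equation}
By the Arzel\`a--Ascoli theorem, every sequence of times $t_j\to\infty$ has a subsequence along which $z(t_j+\cdot)$ converges locally uniformly to a bounded solution of \eqref{eq:chart} defined on all of $\R$. We call these \emph{limit solutions}.

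\subsubsection{The timer}
\begin{lemma}\label{lem:timer}
The late times at which $z(\tau)$ is in the strip form infinitely many clusters, each of diameter at most $37$. The intervals between consecutive clusters, which we call \emph{runs}, have lengths tending to infinity.
\end{lemma}
\begin{proof}
\emph{Step 1: bounds.} Every limit solution satisfies
\[
|b|\le11,\qquad|s_\pm|\le4.1,\qquad\norm\zeta_\infty\le B+1.
\]
Indeed, beyond these bounds the absolute value of the coordinate decreases at a rate bounded away from zero, so it would be unbounded in backward time.

At every point, either $|s_-|-b\ge|s_+|$ or $|s_+|+b\ge|s_-|$. So in at least one of $f_{s_+}$ and $f_{s_-}$, the last term is $-3$ times the corresponding coordinate. It follows that
\[
\tfrac{d}{dt}|s_+s_-|\le(2-3+0.02)|s_+s_-|.
\]
Boundedness in backward time gives $s_+s_-=0$. Both hyperplanes $s_\pm=0$ are invariant, so on each limit solution one of $s_+,s_-$ vanishes identically. By the symmetry $(b,s_+,s_-)\mapsto(-b,s_-,s_+)$, it suffices to study $s_-\equiv0$. We then write $a=|s_+|$.

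\emph{Step 2: the timer avoids the origin.} Let $\mathcal N=\{|b|\le\frac14,\ |s_\pm|\le1\}$. In $\mathcal N$ we have $\dot b=(1+\eta\chi)b$. For a limit solution in $\mathcal N$ with $a=1$, we have $\dot a\ge1-\frac34-0.01>0$. So a limit solution that is in $\mathcal N$ at time $0$ is in the interior of $\mathcal N$ at all earlier times.

Consequently, for late $\tau$, if $z(\tau)\in\mathcal N$ then $z\in\mathcal N$ throughout $[\tau-2,\tau-1]$. By iteration, if $\mathcal N$ were visited at arbitrarily large times, it would contain $z(\tau)$ at all late times. Lemma~\ref{lem:escape} with $\Psi=b$ excludes this. Hence limit solutions avoid the interior of $\mathcal N$.

\emph{Step 3: limit solutions cross the strip at most once.} We make three observations.
\begin{enumerate}
\item[(i)] If $-\frac14<b\le5$, then $a\ge1$. For $b<0$ this is Step 2. In the box $0\le b\le5$, $a\le1$, we have $0.19b\le\dot b\le1.01b$ and $\dot a\ge0.99a$. A solution in this box tends to $b=a=0$ in backward time, contrary to Step 2.
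\item[(ii)] From $b>-\frac14$ and $a\ge1$, the coordinate $b$ falls to $-\frac14$ within time $20$. Indeed, while $b>-\frac14$, we have $\dot a\ge\frac15$ for $a\in[1,2]$. After time $5$ we thus have $a\ge2$, and then $\dot b\le3-4+0.11<-0.8$.
\item[(iii)] On $-5\le b\le-\frac14$ we have $\dot b\le0.19b$. So $b$ falls below $-5$ within time $16$, and never returns.
\end{enumerate}
Thus the strip times of a limit solution have diameter at most $36$. If there are any, then $b$ crosses from one side of the strip to the other.

It follows that, for every $T>37$, no late strip time $\tau$ of $z$ is followed by a strip time in $[\tau+37,\tau+T]$. This gives the clusters and the growth of the runs.

\emph{Step 4: there are infinitely many clusters.} Otherwise, since the increments of $b$ vanish, we may assume by symmetry that $b>5$ at all late times. By Step 1, $|s_-|\le5$ at late times. The drift of $s_+$ is then $(1+\eta\chi)s_+$ whenever $|s_+|\le2$. By Lemma~\ref{lem:escape}, $|s_+|>2$ at arbitrarily large times. This yields a limit solution with $a(0)\ge2$ and $b\ge5$ at all times, contrary to (ii).
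\end{proof}

\begin{lemma}\label{lem:reset}
Every late run starts with $\norm{\zeta-\zeta^\circ}_\infty\le1/16$.
\end{lemma}
\begin{proof}
Along a limit solution, each distance $d=|\zeta_i-\zeta_i^\circ|$ satisfies, almost everywhere,
\begin{equation}\label{eq:reset}
\dot d\le2\cdot10^{-4}-1000B\min\{d,(5-|b|)_+\}.
\end{equation}
Take a limit solution along starting times of runs. It has $|b(0)|=5$, and $|b|\ge5$ at positive times. By Step 3 above, $b(t')=0$ for some $t'\in[-36,0]$. Since $|\dot b|<8$ in the strip, $|b|\le4$ on $[t',t'+\frac12]$, and this interval ends before time $0$.

On that interval, $\dot d\le-30B$ while $d\ge1/32$. Initially $d\le2B+1$, so $d$ reaches $1/32$ or less. Hence $d(0)\le1/32+36\cdot2\cdot10^{-4}<1/16$. This holds for every such limit solution, which proves the claim.
\end{proof}

\subsubsection{The computer}
\begin{lemma}\label{lem:computer}
If $\M$ does not halt, then $|p+2|\le1/8$ throughout every late run. If $\M$ halts, there is $T_*<\infty$ such that $p\ge1$ in every late run after its first $T_*$ units of time.
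\end{lemma}
\begin{proof}
\emph{Step 1: one turn without noise.} Consider $\dot\zeta=V(\zeta)$ with clock radius $\varrho\in[10,11]$, starting near $u=(0,-\varrho)$. The clock passes through the windows $u_1>8$, $u_2>8$ and $-u_1>8$, in that order. They are disjoint because $11<8\sqrt2$. Each lasts at most $\pi/2$, and the relevant clock coordinate has absolute value at least $9$ for a time $2\arccos(9/\varrho)>0.9$.

Suppose that both registers start within $1/8$ of the last move, and that each $X_i$ starts within $1/8$ of the top symbol of stack $i$, in the sup norm. Let $j$ be the next move. In the first window $\Gamma=j$, and $\bar r$ moves to within $Be^{-36B}\le1/32$ of $j$. In the second, $r$ moves to within $1/16$ of $j$. In the third, only the term of move $j$ is active, and its clipping level is $2(-u_1-8)_+$.

For a push of $\sigma$, the third window therefore applies to the stack a map $\psi_{\sigma,\varrho}$ that depends only on $\sigma$ and $\varrho$. It brings the stack within $\frac98e^{-3.6}<1/16$ of $\sigma$. The clipping level is symmetric in time about the center of the window. By time reversal, a pop of $\sigma$ applies exactly $\psi_{\sigma,\varrho}^{-1}$.

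By Gr\"onwall's inequality, both maps are Lipschitz in the sup norm with constant $e^{2\pi}<2^{10}$, and are uniformly Lipschitz in $\varrho$. Every register and stack coordinate moves monotonically during the turn. Before the halting move, $r\le E-\frac34$, so $p$ contracts towards $-2$.

\emph{Step 2: a late run.} During a run the restart term vanishes, so the drift of $\zeta$ in \eqref{eq:chart} depends only on $\zeta$. It equals $\kappa V(\zeta)$ when $\norm\zeta_\infty\le B$ and $p\le1/2$. By \eqref{eq:integral} and Gr\"onwall's inequality, over any bounded time within the run, $\zeta$ stays within $O(\tau^{-1/3})$ of the exact solution started from $\zeta(\tau)$.

Let the run start at $t_0$. Define the checkpoint $t_\ell$ as the time at which the exact clock, started from its actual position at $t_{\ell-1}$, has passed the three windows and reached $(0,-\varrho)$. Then $1\le t_\ell-t_{\ell-1}\le7/\kappa$. We claim that, if the run is late enough, the following hold at every checkpoint before the halting move:
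\begin{itemize}
\item the clock radius is in $[10,11]$ and $|p+2|\le1/16$;
\item both registers are within $1/8$ of the move made at step $\ell$;
\item each $X_i$ is within $1/8$ of the top symbol of stack $i$ after step $\ell$.
\end{itemize}
Lemma~\ref{lem:reset} gives this for $\ell=0$. Assume it up to step $\ell-1$. By Step 1, the solution of $\dot\zeta=\kappa V(\zeta)$ from $\zeta(t_{\ell-1})$ performs the correct move. We estimate where its stacks end.

Let the top symbol of stack $i$ after step $\ell$ have been pushed at step $\ell'$. If $\ell'=\ell$, Step 1 applies directly. Otherwise, $X_i(t_{\ell'})$ is within $1/16+O(t_0^{-1/3})$ of that symbol, and $\ell-\ell'\le D(\ell)$ by Lemma~\ref{lem:program}. The pushes and pops on stack $i$ at steps $\ell'+1,\dots,\ell$ form a balanced sequence. At a fixed radius, their maps compose to the identity.

Each turn perturbs the stack and the radius by $O((t_0+\ell')^{-1/3})$. So the distance between $X_i(t_{\ell'})$ and the stack at the end of turn $\ell$ is at most
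\[
C\,D(\ell)^2\,2^{10D(\ell)}\,(t_0+\ell')^{-1/3}\le C\,\ell^{1/4}\log^2(\ell+1)\,(t_0+\ell)^{-1/3}.
\]
The constants may depend on the sample path, but not on the run or on $\ell$. The bound tends to zero as $t_0\to\infty$, uniformly in $\ell$.

By monotonicity, the solution of $\dot\zeta=\kappa V(\zeta)$ thus stays in $[-B+1,B-1]^{331}$ during the turn, with $|p+2|\le1/16$. It is therefore the exact solution for the drift of $\zeta$, and the actual path is within $O(t_0^{-1/3})$ of it. This proves the claims on the stacks, registers and flag. It also gives $|p+2|\le1/8$ between checkpoints, including in a last incomplete turn.

Finally, $u_1^2+u_2^2$ has had zero drift since $t_0$, and its error series converges by Lemma~\ref{lem:noise}. Its total change since $t_0$ is thus $o(1)$ as $t_0\to\infty$, uniformly in $\ell$. The radius started within $1/8$ of $21/2$, so it is still in $[10,11]$. This completes the induction and proves the lemma when $\M$ does not halt.

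\emph{Step 3: halting.} Suppose the program first makes move $E$ at step $\ell_*$. Follow the exact solution for the drift of $\zeta$ from checkpoint $\ell_*-1$. After one turn, and for as long as $p\le1/2$, we have $r\ge E-1/4$ and hence $\dot p\ge\kappa$. So $p$ reaches $1/2$ in bounded time.

For $p\in[\frac14,\frac32]$, whatever the other coordinates of $\zeta$ are,
\[
\dot p\ge\kappa\big(2\clip(p,1)-1.1p\big)\ge\kappa/5.
\]
By \eqref{eq:integral}, the actual flag therefore exceeds $1$ after a further bounded time, and stays above $1$ until the run ends. None of these time bounds depends on the run.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:machine}]
By Lemma~\ref{lem:chart}, and Lemma~\ref{lem:noise} applied to $\log|h|$,
\[
\log\norm{\theta_m}=\lambda\tau_m-\eta\int_{T}^{\tau_m}\chi(z(\tau))\,d\tau+O(1)
\]
for a fixed late time $T$.

Suppose that $\M$ does not halt. By Lemma~\ref{lem:computer}, $|p+2|\le1/8$ throughout late runs. Clusters have diameter at most $37$, so \eqref{eq:reset}, applied to limit solutions taken along the ends of runs, gives $|p+2|<1$ throughout late clusters. Thus $p<0$ and $\chi=0$ at all late times, which proves (a).

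Suppose that $\M$ halts. By Lemma~\ref{lem:computer}, at late times $\chi=1$ except during clusters and during the first $T_*$ units of each run. By Lemma~\ref{lem:timer}, these exceptions have density zero, so $\tau_m^{-1}\log\norm{\theta_m}\to\lambda-\eta$. Every late run contains a unit interval on which $p\ge1$. By Lemma~\ref{lem:reset} and \eqref{eq:reset}, it also begins with a unit interval on which $p<0$. There are infinitely many runs, which proves (b).
\end{proof}

\end{document}
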